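\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,framed,booktabs,chngcntr}
\counterwithin*{section}{part}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\par\noindent\emph{Proof:} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\ii}{\mathrm{in}}
\newcommand{\oo}{\mathrm{out}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tu}{\tilde{\bm u}}
\newcommand{\ty}{\tilde{\bm y}}
\newcommand{\trho}{\tilde{\bm\rho}}

\title{Generalized Memory AMP without Left Invariance:\\
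Exact Limits and a Bayes-Optimal Receiver for Arbitrary Channel Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized memory approximate message passing (GMAMP) recovers $\bm x$ from $\bm y=Q(\bm{Ax})$ when both the left and the right singular vectors of $\bm A$ are Haar distributed. A precoder can randomize the right singular vectors, but the left ones belong to the physical channel. We remove the assumption on the left. For $\bm A=\bm{HV}$, with $\bm V$ Haar and $\bm H$ an arbitrary bounded matrix, we determine the large-system mutual information, with no restriction on the noise level or on the number of fixed points. It is not a function of the spectrum. The formula is a case of a general law that we prove: if an ergodic source and a regular nonlinear channel are joined by a Haar rotation, their mutual information is a two-variable min-max of two Gaussian problems. Neither side has to be separable. The law also gives the minimum mean square error (MMSE) under vanishing side information. We then construct a sampling GMAMP that uses a number of products with $\bm A$ and $\bm A^{\rm T}$ independent of the dimension. For every bounded $\bm H$ and every smooth log-concave likelihood, including any quantizer or clipper that follows thermal noise, it attains the true MMSE whenever its state evolution has a unique fixed point.

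Part I (main text) states the model, the limits and the algorithm. Part II (supplementary information, SI) contains the proofs.
\end{abstract}

\tableofcontents

\subsection*{Notations}
All quantities are real and logarithms are natural. $I$, $h$, $\mathrm H$ and $D$ denote mutual information, differential entropy, entropy and relative entropy. $\|\cdot\|$ is the Euclidean or operator norm, and $\langle\bm a,\bm b\rangle=\bm a^{\rm T}\bm b/N$. We write $\bm a\simeq\bm b$ if $\|\bm a-\bm b\|^2/N\to0$ in probability. The letters $\bm\xi,\bm\zeta,\bm n$, with any decoration, denote fresh standard Gaussian vectors. $C$ is a constant that does not depend on $N$. Limits are taken as $N\to\infty$ unless stated otherwise.

\part{Main text}

\section{Introduction}
For the linear model $\bm y=\bm{Ax}+\bm n$, approximate message passing (AMP) \cite{DMM} is designed for matrices with independent and identically distributed (IID) entries. Orthogonal/vector AMP (OAMP/VAMP) \cite{OAMP,VAMP,Takeuchi} and the inversion-free memory AMP (MAMP) \cite{MAMP} need only that $\bm A$ be right-invariant. This condition can be engineered. Whatever the channel matrix $\bm H$ is, a Haar precoder $\bm V$ makes $\bm A=\bm{HV}$ right-invariant, which is the idea behind random multiplexing \cite{RM}.

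The situation changes when the receiver clips or quantizes, so that $\bm y=Q(\bm{Ax})$ is a generalized linear model (GLM). Generalized AMP (GAMP) \cite{GAMP} handles IID matrices. Generalized VAMP (GVAMP) \cite{GVAMP}, the GMAMP of Tian, Liu and Chen \cite{GMAMP}, and later algorithms \cite{RIGAMP,ZJVM} allow a general spectrum, but they also need Haar \emph{left} singular vectors. This cannot be engineered, because $Q$ acts directly on the channel output. It is not a technical condition either. Two channels with the same singular values and row norms can carry very different amounts of information (Section \ref{sec:example}).

There is a second gap. For these algorithms, ``Bayes-optimal'' means agreement with a replica prediction \cite{Tulino,Kabashima}. Such predictions have been proved for IID Gaussian matrices \cite{RP,BKMMZ}, for some models built from them \cite{BMMK,Gabrie}, and for invariant linear models with a narrow spectrum \cite{LFSW}. Recent papers still list the right-invariant linear case \cite{RM} and the bi-invariant GLM \cite{ZJVM} as conjectures. Reeves \cite{Reeves} proposed a broader principle: systems joined by random rotations should interact only through their responses to additive Gaussian noise.

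In this paper, we address both gaps. Theorem \ref{thm:MI} proves this principle for a source and a channel joined by one rotation. The source may be coded, and the channel may contain an arbitrary deterministic matrix. Theorem \ref{thm:MMSE} derives the MMSE. Corollary \ref{cor:code} shows that a binary linear code that is optimal for Gaussian noise reaches, after a rotation, the IID-input information rate of every regular channel. Theorems \ref{thm:SE} and \ref{thm:BO} give a receiver, sampling GMAMP (S-GMAMP), with cost $\mathcal O(MN)$ at any fixed accuracy, and show that it attains the true MMSE when its fixed point is unique. Table \ref{tab} compares it with earlier algorithms.

The proof of Theorem \ref{thm:MI} starts with the source and the channel disconnected and joins them one coordinate at a time. It borrows the use of a conditional central limit theorem from \cite{RP}, and the observation that concentration holds at a contact point from Mourrat \cite{Mourrat}. The new ingredients are the linking interpolation and a pair of monotone quantities along it. The outer loop of S-GMAMP is expectation consistent inference \cite{EC} with a non-separable estimator, as in \cite{Plugin}. Sampling inside such a loop is an established idea \cite{Vehtari}. What is new there is the dimension-free cost together with the proof of optimality for arbitrary $\bm H$.

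\begin{table}[h]
\centering\small
\begin{tabular}{cccc}
Algorithms & Transform matrices & Matrix inverse & Benchmark at a unique fixed point\\
\midrule
GAMP & IID Gaussian & No & True MMSE\\
GVAMP & Left- and right-invariant & Yes & Replica prediction\\
GMAMP & Left- and right-invariant & No & Replica prediction\\
S-GMAMP & Right-invariant & No & True MMSE\\
\bottomrule
\end{tabular}
\caption{\footnotesize Receivers for the GLM. The last row assumes a log-concave likelihood.}\label{tab}
\end{table}

\section{Preliminaries}

\subsection{Problem Model}
We consider the three constraints
\begin{equation}\label{model}
\Psi:\ y_i\sim p(\cdot|z_i)\ \text{independently},\qquad
\Gamma:\ \bm z=\bm{Ax},\ \ \bm A=\bm{HV},\qquad
\Phi:\ \bm x\sim P_{\bm x}.
\end{equation}
Here $\bm H\in\mathbb R^{M\times N}$ is deterministic, and $\bm V$ is Haar distributed on the orthogonal group and independent of $\bm x$. The receiver knows $\bm y$, $\bm A$ and the distributions. A random right-invariant matrix has the law of $\bm{HV}$ with $\bm H$ independent of $\bm V$, so it is covered by conditioning on $\bm H$.

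More generally, a \emph{channel} is a Markov kernel $P_{\bm w}$ from $\bm w=\bm{Vx}\in\mathbb R^N$ to an output $\bm y$. We study $\frac1NI(\bm x;\bm y|\bm V)$ and
\[
\mmse=\tfrac1N\E\|\bm x-\E\{\bm x|\bm y,\bm V\}\|^2 .
\]

\begin{definition}[Bayes Optimality]
An algorithm is Bayes-optimal if, for every $\varepsilon>0$, its parameters can be fixed independently of $N$ so that its mean square error is at most $\mmse+\varepsilon$ for all large $N$.
\end{definition}

\subsection{Assumptions}
\begin{definition}[Ergodic Source]\label{def:source}
A source with $\E\|\bm x\|^2=N$ is ergodic if $\sup_\varphi\Var\varphi(\bm x)=o(N)$. The supremum is over the $1$-Lipschitz functions that are invariant under all orthogonal maps preserving $P_{\bm x}$.
\end{definition}

Taking $\varphi=\|\cdot\|$ gives $\E(\|\bm x\|-\sqrt N)^2=o(N)$.

A family of distributions is \emph{$L$-smooth} if $D(P_{\bm w}\|P_{\bm w'})\le\frac L2\|\bm w-\bm w'\|^2$ for all $\bm w,\bm w'$. A \emph{Lipschitz channel} has the form
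\begin{equation}\label{lip}
\bm y=f(\bm w,\bm n')+\bm n,\qquad \bm n,\bm n'\in\mathbb R^M,\quad M\le CN,
\end{equation}
where the Lipschitz constant of $f$ is bounded in $N$.

\begin{definition}[Regular Channel]\label{def:channel}
A channel is regular if it is $L$-smooth for a fixed $L>0$ and has the following property. For every $\varepsilon>0$, the output $\ty$ of some Lipschitz channel can be generated from $\bm w$ jointly with $\bm y$ so that
\begin{equation}\label{approx}
\limsup\tfrac1N\big[I(\bm w;\bm y|\ty)+I(\bm w;\ty|\bm y)\big]\le\varepsilon
\end{equation}
whenever $\bm w$ is rotation invariant and $\|\bm w\|^2/N\to1$ in $L^1$.
\end{definition}

Every Lipschitz channel is regular, for example a fixed Lipschitz network followed by Gaussian noise. The next lemma covers the GLM.

\begin{lemma}\label{lem:examples}
(a) IID sources with a fixed law and $\E X^2=1$ are ergodic. So is the uniform distribution on any binary linear code mapped to $\{\pm1\}^N$.

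(b) Let $M\le CN$ and $\|\bm H\|\le C$. Let $p$ be a fixed scalar channel, with a standard Borel output space, such that
\begin{equation}\label{scalar}
D\big(p(\cdot|z)\,\|\,p(\cdot|z')\big)\le\tfrac\beta2(z-z')^2 .
\end{equation}
Then the channel in \eqref{model} is regular, with any fixed $L\ge\beta\|\bm H\|^2$.
\end{lemma}

The proof is in SI Appendix, section 2. Condition \eqref{scalar} holds for $y=Q(z+\sigma n)$ with any measurable $Q$, for logistic regression, and for $y=Q(z)+\sigma n$ with any Lipschitz $Q$. The last case includes the clipping model of \cite{GMAMP}.

\subsection{The Spectrum Is Not Enough}\label{sec:example}
Let $y_i=\mathrm{sign}(z_i+\sigma n_i)$ and let $\bm x$ be standard Gaussian. Let $\bm H_1$ repeat each coordinate $d$ times. Let $\bm H_2$ split the coordinates into pairs and project each pair on the $2d$ unit vectors at angles $\pi l/(2d)$, $0\le l<2d$. Both matrices are $dN\times N$, have unit rows, and satisfy $\bm H^{\rm T}\bm H=d\bm I$.

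As $\sigma\to0$, the first channel reveals one sign per coordinate and the second reveals one of $4d$ equally likely sectors per pair. The information per coordinate tends to $\log2$ and to $\frac12\log(4d)$, respectively. No formula that depends only on the singular values and row norms can describe both.

\section{Information Limits}

\subsection{Transfer Functions}
We describe the source by its behavior in Gaussian noise:
\[
I_\ii(\gamma)=\tfrac1NI(\bm x;\sqrt\gamma\,\bm x+\bm\xi),\qquad
m_\ii(\gamma)=\tfrac1N\E\|\bm x-\E\{\bm x|\sqrt\gamma\,\bm x+\bm\xi\}\|^2 .
\]
We describe the channel by its behavior on a Gaussian input. For $v\in[0,1]$, feed it $\bm w=\bm r+\sqrt v\,\bm\xi$ with $\bm r\sim\cN(\bm0,(1-v)\bm I)$, and put
\[
I_\oo(v)=\tfrac1NI(\bm w;\bm y|\bm r),\qquad
m_\oo(v)=\tfrac1N\E\|\bm w-\E\{\bm w|\bm y,\bm r\}\|^2 .
\]
These functions depend on $N$. The function $I_\oo$ replaces the spectrum. It does not involve the source, and in \eqref{model} it is the same for $\bm A$ as for $\bm H$. Define the transfer functions and the potentials
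\begin{gather}
v_\ii(\gamma)=\frac{m_\ii(\gamma)}{1-\gamma m_\ii(\gamma)},\qquad
\gamma_\oo(v)=\frac1{m_\oo(v)}-\frac1v,\\
\cF(v,\gamma)=I_\ii(\gamma)+I_\oo(v)-\tfrac12\log(1+\gamma v),\qquad
\cP(\gamma)=\cF(v_\ii(\gamma),\gamma).
\end{gather}

\begin{lemma}\label{lem:pot}
Let $\E\|\bm x\|^2=N$ and let the channel be $L$-smooth.

(a) $v_\ii:[0,\infty)\to[0,1]$ and $\gamma_\oo:(0,1]\to[0,L]$ are continuous and nonincreasing.

(b) $\partial_\gamma\cF$ has the sign of $v_\ii(\gamma)-v$, and $\partial_v\cF$ has the sign of $\gamma_\oo(v)-\gamma$.

(c) For each $v\in[0,1]$ there is $\gamma\in[0,L]$ with $\cF(v,\gamma)\ge\cP(\gamma)$. Moreover,
\begin{equation}\label{Fstar}
\cF^\star\equiv\inf_{0\le v\le1}\ \sup_{\gamma\ge0}\cF(v,\gamma)
=\min_{0\le v\le1}\ \max_{0\le\gamma\le L}\cF(v,\gamma)=\min_{0\le\gamma\le L}\cP(\gamma).
\end{equation}
\end{lemma}

The proof is in SI Appendix, section 1.

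\subsection{Mutual Information}
\begin{theorem}[Information Formula]\label{thm:MI}
For every ergodic source and every regular channel,
\[
\frac1NI(\bm x;\bm y|\bm V)=\inf_{0\le v\le1}\ \sup_{\gamma\ge0}\Big\{I_\ii(\gamma)+I_\oo(v)-\frac12\log(1+\gamma v)\Big\}+o(1).
\]
\end{theorem}

The proof is in SI Appendix, section 3. The sequence of matrices in Lemma \ref{lem:examples}(b) is arbitrary. Hence, for the GLM, the error term is uniform over all $\bm H$ with $M\le CN$ and $\|\bm H\|\le C$.

\subsection{Minimum Mean Square Error}
\begin{assumption}\label{ass:iid}
The entries of $\bm x$ are IID with a fixed non-Gaussian law $P_X$ of mean $0$ and variance $1$. The channel is regular, and $I_\oo$ converges pointwise as $N\to\infty$.
\end{assumption}

Since $I_\oo$ is $L/2$-Lipschitz, the convergence is uniform, and it always holds along a subsequence. A Gaussian prior is excluded only because then $\mmse=m_\oo(1)$ by definition. Under Assumption \ref{ass:iid}, we use $I_\oo$, $\cF$ and $\cP$ for the limits. Let $\mmse_\lambda$ be the MMSE when the receiver also sees $\sqrt\lambda\,\bm x+\bm\xi$.

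\begin{theorem}[MMSE]\label{thm:MMSE}
Under Assumption \ref{ass:iid}, let $\gamma_\star$ be the largest minimizer of $\cP$ on $[0,L]$. Then
\[
\liminf_{N\to\infty}\mmse\ge m_\ii(\gamma_\star),\qquad
\lim_{\lambda\downarrow0}\ \limsup_{N\to\infty}|\mmse_\lambda-m_\ii(\gamma_\star)|=0 .
\]
\end{theorem}

The proof is in SI Appendix, section 4. The side information cannot be dropped in general. If $P_X$ is symmetric and $p(\cdot|z)$ is even in $z$, the posterior mean is zero.

\subsection{Coded Inputs}
Let $I_{\rm B}$ be the function $I_\ii$ for IID uniform signs. For $0<R<\log2$, define $\gamma_R$ by $I_{\rm B}(\gamma_R)=R$. Call a sequence of binary linear codes with rates tending to $R$ \emph{Gaussian-optimal} if its $I_\ii(\gamma_R)$ tends to $R$. This holds whenever the bit error rate vanishes in Gaussian noise for all $\gamma>\gamma_R$, as it does for Reed--Muller codes \cite{RPRM}.

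\begin{corollary}\label{cor:code}
For a regular channel, let $C_N$ be the value of $\frac1NI(\bm x;\bm y|\bm V)$ for IID uniform signs. Every Gaussian-optimal code sequence with $R\le\liminf C_N$ satisfies $\frac1N\mathrm H(\bm x|\bm y,\bm V)\to0$ on this channel.
\end{corollary}

The proof is in SI Appendix, section 4. The code does not need to be matched to $\bm H$ or to the nonlinearity.

\section{Sampling Generalized Memory AMP}
GVAMP and GMAMP process $\Gamma$ and $\Psi$ separately and treat the errors exchanged between them as IID. That step is where left invariance enters. We instead process $\Gamma$ and $\Psi$ together in one memory estimator.

\begin{assumption}\label{ass:lc}
Assumption \ref{ass:iid} and the conditions of Lemma \ref{lem:examples}(b) hold. The scalar channel has a density $e^{-\ell(y,z)}$ with $0\le\partial_z^2\ell\le\beta$. Also $\E X^4<\infty$, and $\hat\phi(q;\gamma)=\E\{X|\gamma X+\sqrt\gamma\,\xi=q\}$ is Lipschitz in $q$ for each $\gamma>0$.
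\end{assumption}

The conditions on the prior hold for bounded and Bernoulli--Gaussian laws. The condition on $\ell$ holds for logistic regression. It also holds for $y=Q(z+\sigma n)$ with any monotone $Q$, because then $\partial_z^2\ell=\sigma^{-2}-\sigma^{-4}\Var\{z+\sigma n|y,z\}$, and restricting a Gaussian to an interval does not increase its variance. The model $y=\mathrm{Clip}(z)+\sigma n$, with noise added after clipping, is not log-concave. It is covered by Section 3 but not by this section.

Under Assumption \ref{ass:lc}, $m_\oo$ converges to a continuous limit (SI Appendix, section 5). Below, $m_\oo$ and $\gamma_\oo$ denote the limits.

\subsection{State Evolution}
Starting from $\gamma_0=0$, define
\begin{equation}\label{SE}
v_t=v_\ii(\gamma_{t-1}),\qquad\gamma_t=\gamma_\oo(v_t).
\end{equation}
The map $\gamma_\oo\circ v_\ii$ is continuous and nondecreasing on $[0,L]$. So $\gamma_t$ increases to its smallest fixed point $\gamma_{\rm alg}$. We stop if the recursion stalls, and therefore consider only horizons $T$ with $\gamma_0<\gamma_1<\dots<\gamma_T$. If $\gamma_1=0$, the output is $\bm0$.

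\subsection{The Algorithm}
\begin{framed}
\noindent\emph{Sampling GMAMP:} Fix a step size $\theta$ and integers $P,J,T$. Let $\bm r_1=\bm0$. For $t=1,\dots,T$, run $J$ independent chains from $\bm a_{j,0}=\bm r_t$:
\begin{equation}\label{chain}
\bm a_{j,l+1}=(1-\theta)\bm a_{j,l}+\theta\bm r_t-\theta v_t\bm A^{\rm T}\partial_z\ell(\bm y,\bm A\bm a_{j,l})+\sqrt{2\theta v_t}\,\bm\xi_{j,l},\qquad0\le l<P.
\end{equation}
Put $\hat{\bm x}_t=\frac1J\sum_j\bm a_{j,P}$, and orthogonalize:
\begin{equation}\label{outer}
\bm q_t=\frac{\hat{\bm x}_t}{m_\oo(v_t)}-\frac{\bm r_t}{v_t},\qquad
\bm r_{t+1}=v_{t+1}\Big[\frac{\hat\phi(\bm q_t;\gamma_t)}{m_\ii(\gamma_t)}-\bm q_t\Big].
\end{equation}
Output $\hat\phi(\bm q_T;\gamma_T)$, projected on the ball of radius $2\sqrt N$.
\end{framed}

\begin{itemize}
\item The functions $\hat\phi$ and $\partial_z\ell$ act entrywise. Only $\bm A$ is used, and not its factors.
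\item The numbers $m_\oo(v_t)$ are assumed known, as the spectral moments are in \cite{GMAMP}. They can be measured offline with Gaussian test inputs.
\item Recursion \eqref{chain} is a Langevin sampler for the density proportional to
\begin{equation}\label{target}
\exp\Big\{-\frac{\|\bm a-\bm r_t\|^2}{2v_t}-\sum_i\ell\big(y_i,(\bm{Aa})_i\big)\Big\}.
\end{equation}
Let $\hat\psi(\bm r_t;v_t)$ be its mean. The \emph{exact iteration} is \eqref{outer} with $\hat{\bm x}_t=\hat\psi(\bm r_t;v_t)$.
\end{itemize}

\subsection{Orthogonality and Asymptotic IID Gaussianity}
\begin{theorem}\label{thm:SE}
Under Assumption \ref{ass:lc}, let $\bm f_t=\bm x-\bm r_t$ and $\bm g_t=\bm q_t-\gamma_t\bm x$ be the errors of the exact iteration. For $1\le t'\le t\le T$, in probability,
\begin{equation}\label{gram}
\langle\bm f_t,\bm f_{t'}\rangle\to v_t,\qquad
\langle\bm g_t,\bm g_{t'}\rangle\to\gamma_{t'},\qquad
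\langle\bm f_t,\bm g_{t'}\rangle\to0,\qquad\langle\bm f_{t'},\bm g_t\rangle\to0 .
\end{equation}
On a suitable probability space, $\bm g_t\simeq\bm B(\gamma_t)$, where $\bm B$ is a standard Brownian motion in $\mathbb R^N$ independent of $\bm x$.
\end{theorem}

The proof is in SI Appendix, section 5.

\subsection{Convergence and Bayes Optimality}
\begin{theorem}\label{thm:BO}
Under Assumption \ref{ass:lc}, for every $\varepsilon>0$ there are $\theta,P,J,T$, independent of $N$, such that the output $\hat{\bm x}$ of S-GMAMP satisfies
\[
\limsup\tfrac1N\E\|\hat{\bm x}-\bm x\|^2\le m_\ii(\gamma_{\rm alg})+\varepsilon .
\]
If $\gamma_{\rm alg}=\gamma_\star$, then $\mmse\to m_\ii(\gamma_{\rm alg})$ and S-GMAMP is Bayes-optimal. This is the case whenever \eqref{SE} has a unique fixed point.
\end{theorem}

The proof is in SI Appendix, section 6.

\subsection{Complexity Comparison}
S-GMAMP uses $2TJP$ products with $\bm A$ or $\bm A^{\rm T}$. If the chains run one after another, it stores $\mathcal O(M+N)$ numbers besides the matrix. Its time is therefore $\mathcal O(MN)$ at fixed accuracy, as for GMAMP, against $\mathcal O(M^2N+M^3)$ for GVAMP. Sampling makes the constant larger. To compute \eqref{target}'s mean to within $\varepsilon$ per coordinate, our bound \eqref{sampling} asks for $JP=\mathcal O((1+L)^2\varepsilon^{-4}\log(1/\varepsilon))$. This count does not involve the smallest singular value. We have not optimized it.

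\subsection{S-GMAMP for Linear $Q(\cdot)$}
For $\bm y=\bm{Ax}+\sigma\bm n$, we have $I_\oo(v)=\frac1{2N}\log\det(\bm I+v\sigma^{-2}\bm H\bm H^{\rm T})$. Theorem \ref{thm:MI} then becomes the replica formula for right-invariant linear models, and the exact iteration is OAMP/VAMP. The mean of \eqref{chain} follows a linear matched-filter recursion, of the kind that MAMP uses in place of the matrix inverse.

\newpage
\part{Supplementary information}

\section{Basic Inequalities}
Suppose that $\bm a$ has a finite second moment and is observed through $\sqrt\gamma\,\bm a+\bm\xi$ and fixed side information $\cD$. Let $\bm\Sigma$ be its posterior covariance. We use the identities \cite{GSV,PP}
\begin{equation}\label{immse}
\tfrac{d}{d\gamma}I(\bm a;\sqrt\gamma\,\bm a+\bm\xi|\cD)=\tfrac12\E\tr\bm\Sigma,\qquad
\tfrac{d}{d\gamma}\E\tr\bm\Sigma=-\E\tr\bm\Sigma^2\qquad(\gamma>0),
\end{equation}
and the continuity of $\E\tr\bm\Sigma$ at $\gamma=0$. By convexity of $D$, smoothness is preserved when independent nuisance variables are averaged out. In particular, \eqref{lip} is $L$-smooth if $f$ is $\sqrt L$-Lipschitz.

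\begin{lemma}\label{lem:smooth}
Let $\cD\sim P_{\bm\alpha}$ for an $L$-smooth family.

(a) $I(\bm\alpha;\cD)\le\frac L2\E\|\bm\alpha-\bm c\|^2$ for every fixed $\bm c$.

(b) (van Trees) If $\alpha$ is a Gaussian scalar of variance $v$, its MMSE is at least $(1/v+L)^{-1}$.
\end{lemma}
\begin{proof}
Part (a) follows from $I(\bm\alpha;\cD)\le\E D(P_{\bm\alpha}\|P_{\bm c})$. For (b), let $e=\alpha-\E\{\alpha|\cD\}$ and $\kappa=1/v+L$. The law of $(\alpha+t,\cD)$ has relative entropy at most $\kappa t^2/2$ from that of $(\alpha,\cD)$. For smooth $\varphi$ with bounded values and derivatives, the variational formula for $D$ gives
\[
\kappa t\,\E\varphi(e+t)\le\kappa t^2/2+\log\E e^{\kappa t\varphi(e)} .
\]
The terms of order $t^2$ yield $2\E\varphi'(e)\le1+\kappa\Var\varphi(e)$. Let $\varphi$ tend to the identity.
\end{proof}

The next bound is a form of the Wasserstein continuity of entropy \cite{PW}.

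\begin{lemma}\label{lem:ent}
Let $\bm a_0,\bm a_1\in\mathbb R^M$ be square integrable, and let $\bm n$ be independent of $(\bm a_0,\bm a_1,\cD)$. Then
$|h(\bm a_1+\bm n|\cD)-h(\bm a_0+\bm n|\cD)|\le(M\,\E\|\bm a_1-\bm a_0\|^2)^{1/2}$.
\end{lemma}
\begin{proof}
Let $\bm y_t=(1-t)\bm a_0+t\bm a_1+\bm n$. The gradient of its conditional log-density is $-\E\{\bm n|\bm y_t,\cD\}$. Hence $\frac d{dt}h(\bm y_t|\cD)=\E[(\bm a_1-\bm a_0)^{\rm T}\E\{\bm n|\bm y_t,\cD\}]$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:shell}
Let $\bm a\sim\cN(\bm0,\bm I_n)$ be observed through $\cD$, with error $\bm e=\bm a-\E\{\bm a|\cD\}$ and posterior covariance $\bm\Sigma$. Suppose that the extra observation $\bm\rho'=\sqrt\nu\,\bm a+\bm\zeta'$ lowers the total MMSE by $\Delta$. Put $\imath=\log p(\bm\rho'|\bm a)-\log p(\bm\rho'|\cD)$. Then
\[
\E\|\bm\Sigma\|\le\Delta+\frac1\nu,\qquad
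\E\Big|\|\bm e\|^2-\frac2\nu\,\imath\Big|\le2\sqrt{n\Delta}+2\sqrt{n/\nu}.
\]
\end{lemma}
\begin{proof}
Given $\cD$, the best linear use of $\bm\rho'$ lowers the error by $\tr[\nu\bm\Sigma^2(\bm I+\nu\bm\Sigma)^{-1}]\ge\|\bm\Sigma\|-1/\nu$. This proves the first bound.

For the second, realize $\sqrt\nu\bm\rho'$ as the endpoint of the path $t\bm a+\bm B(t)$, $0\le t\le\nu$, with $\bm B$ a Brownian motion. Let $\bm e_t$ be the error given $\cD$ and the path up to time $t$. It\^o's formula for the two likelihood ratios gives the pointwise form of \eqref{immse} \cite{VW}:
\[
\imath=\frac12\int_0^\nu\|\bm e_t\|^2dt+\int_0^\nu\bm e_t^{\rm T}d\bm B(t).
\]
The last term has second moment at most $\nu n$. Also $\E\|\bm e_t-\bm e\|^2\le\Delta$, so $\E|\|\bm e_t\|^2-\|\bm e\|^2|\le2\sqrt{n\Delta}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pot}}
By \eqref{immse} and Jensen's inequality, $-m_\ii'\ge m_\ii^2$. Thus $1/v_\ii=1/m_\ii-\gamma$ is nondecreasing, and $v_\ii(0)=m_\ii(0)\le1$. (For a deterministic source, $v_\ii\equiv0$.) Observing $\bm r$ is equivalent to observing $\sqrt s\,\bm w+\bm\xi$ with $s=1/v-1$. So the same argument shows that $\gamma_\oo$ is nondecreasing in $s$. It lies in $[0,L]$ by $m_\oo(v)\le v$ and Lemma \ref{lem:smooth}(b). This proves (a).

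Part (b) follows from \eqref{immse}, which gives
\[
2\partial_\gamma\cF=\frac{v_\ii}{1+\gamma v_\ii}-\frac v{1+\gamma v},\qquad
2\partial_v\cF=\frac{\gamma_\oo}{1+\gamma_\oo v}-\frac\gamma{1+\gamma v}.
\]

By (a) and (b), $\cF(v_\ii(\gamma),\cdot)$ is maximized at $\gamma$. So both min-max values in \eqref{Fstar} are at most $\min\cP$. Conversely, fix $v$. If $v\ge v_\ii(0)$, then $\cF(v,0)\ge\cP(0)$ because $\partial_v\cF(\cdot,0)\ge0$. If $v\le v_\ii(L)$, then $\cF(v,L)\ge\cP(L)$ because $\partial_v\cF(\cdot,L)\le0$. Otherwise $v=v_\ii(\gamma)$ for some $\gamma\in[0,L]$. This proves (c).

\section{Proof of Ergodicity and Regularity}
We prove Lemma \ref{lem:examples}.

(a) Write $x_j=F(\xi_j)$ with $\E F(\xi)^2=1$, and choose a Lipschitz $F_\varepsilon$ with $\E(F-F_\varepsilon)^2\le\varepsilon$. By the Gaussian Poincar\'e inequality, every $1$-Lipschitz $\varphi$ has $\Var\varphi(\bm x)\le2\,\mathrm{Lip}(F_\varepsilon)^2+2\varepsilon N$. For a linear code, sign changes by codewords preserve $P_{\bm x}$ and act transitively on the code. Invariant functions are therefore constant on it.

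(b) Smoothness follows by summing \eqref{scalar}. We first reduce the output to a finite alphabet. For a finite partition of the output space, let $[y]$ be the cell of $y$, and put
\[
\Delta(z)=D(p_z\|p_0)-D([p_z]\|[p_0])\in[0,\beta z^2/2],\qquad p_z=p(\cdot|z).
\]
Using the conditional law under $p_0$ as a reference gives $I(\bm w;\bm y|[\bm y])\le\sum_i\E\Delta(z_i)$. Along refining partitions that generate the Borel sets, $\Delta(z)\downarrow0$ for each $z$.

Rows of $\bm H$ with norm at most $\eta$ have $\E\Delta(z_i)\le C\eta^2$. For the other rows, rotation invariance shows that $z_i$ has density at most $C/\eta$ on the event $\|\bm w\|^2\ge N/2$. Hence
\[
\E\Delta(z_i)\le\frac C\eta\int_{-b}^b\Delta(z)\,dz+\frac\beta2\E\big[z_i^2;\ |z_i|>b\text{ or }\|\bm w\|^2<N/2\big].
\]
Since $\|\bm w\|^2/N\to1$ in $L^1$, the last term is small for large $b$ and $N$, uniformly in $i$. Choosing $\eta$, then $b$, then the partition, we obtain $\limsup\frac1NI(\bm w;\bm y|[\bm y])\le\varepsilon/2$.

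Label the cells $0,\dots,d-1$. The functions $F_l(z)=\Pr([y]\le l|z)$ are Lipschitz by Pinsker's inequality. Let $\mathsf N$ be the Gaussian distribution function. Generate $[y]=\sum_{l=0}^{d-2}\mathbf 1\{\mathsf N(n')>F_l(z)\}$, and then draw $y$ given $(z,[y])$. Define
\[
\tilde y=f(z,n')+n,\qquad f(z,n')=\Lambda\sum_{l=0}^{d-2}\min\big\{1,(\mathsf N(n')-F_l(z))_+/\eta'\big\}.
\]
Applied to the entries of $\bm{Hw}$, this is a Lipschitz channel. For every $z$, the value of $f$ differs from $\Lambda[y]$ with probability at most $d\eta'$, and by at most $\Lambda d$. Therefore
\[
I(\bm w;\ty|\bm y)\le\tfrac12M\Lambda^2d^3\eta',\qquad
I(\bm w;\bm y|\ty)\le\sum_i\mathrm H([y_i]|\tilde y_i)+I(\bm w;\bm y|[\bm y]).
\]
Take $\Lambda$ large and then $\eta'$ small. Fano's inequality bounds the entropies, and \eqref{approx} follows.

\section{Proof of the Information Formula}
We join the source to the channel one coordinate at a time. The effect of one link is governed by the product of two partial derivatives (Lemma \ref{lem:link}). Its sign makes a minimum along an increasing curve almost nondecreasing, and a maximum along a coordinate line almost nonincreasing. Both quantities start near $\cF^\star$ and end near the mutual information.

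\subsection{Two Reductions}
If $\cD-\bm w-(\bm y,\ty)$ is a Markov chain, then $|I(\bm w;\bm y|\cD)-I(\bm w;\ty|\cD)|$ is at most the bracket in \eqref{approx}. Taking $\cD=\bm V$ and $\cD=\bm r$ shows that replacing $\bm y$ by $\ty$ changes each side of Theorem \ref{thm:MI} by at most $\varepsilon+o(1)$. So we may assume the form \eqref{lip}, with $f$ being $\sqrt L$-Lipschitz.

Next fix $\tau\in(0,1)$. Let $\chi$ be the norm of a fresh standard Gaussian vector in $\mathbb R^N$, and put
\[
\bm x_0=\chi\,\bm x/\|\bm x\|,\qquad\bm x'=\sqrt{1-\tau}\,\bm x_0+\sqrt\tau\,\bm\xi .
\]
If $\bm x=\bm0$, use a uniformly random direction. Then $\E\|\bm x_0-\bm x\|^2=o(N)$ and $\E\|\bm x'-\bm x\|^2\le(2\tau+o(1))N$.

Apply Lemma \ref{lem:ent} to the channel output with $\cD=\bm V$ and with $\cD=(\bm V,\bm x,\bm x')$, and also to $\sqrt\gamma\,\bm x+\bm\xi$. It shows that replacing $\bm x$ by $\bm x'$ changes $\frac1NI(\bm x;\bm y|\bm V)$, and $I_\ii$ on $[0,L]$, by $\mathcal O(\sqrt\tau)+o(1)$. By \eqref{Fstar}, it suffices to prove the formula for $\bm x'$ with $\tau$ fixed. From now on $I_\ii$ and $\cF$ refer to $\bm x'$, the target quantity $\frac1NI(\bm x';\bm y|\bm V)$ is called $\mathcal I$, and constants may depend on $\tau$.

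Let $\bm U$ be a second Haar matrix, and write
\[
\bm u=\bm U\bm x'=\sqrt{1-\tau}\,\bm U\bm x_0+\sqrt\tau\,\bm\xi' .
\]
Both $\bm U\bm x_0$ and $\bm u$ are standard Gaussian. Given $\bm u$, the vector $\bm U\bm x_0$ is $\cN(\sqrt{1-\tau}\,\bm u,\tau\bm I)$, and $\bm u-\bm U\bm x_0-\bm U$ is a Markov chain. We may thus view $\bm U$ as an observation of the Gaussian vector $\bm u$ through an $S$-smooth channel, where $S=1/\tau$. By Lemma \ref{lem:smooth}(b),
\begin{equation}\label{sin}
s_\ii(\gamma)\equiv1/v_\ii(\gamma)-1\in[0,S].
\end{equation}

\subsection{The Interpolating Models}
Let $K=\lfloor N^{3/4}\rfloor$, and let $\cR$ be the set of the last $K$ indices. Fix $\eta\in(0,1)$ and put $k_1=\lfloor(1-\eta)N\rfloor$. For $0\le k\le k_1$, let $\cB_k=\{k+1,\dots,N-K\}$ and $n_k=|\cB_k|$. For large $N$ we have $n_k\ge\eta N/2$.

In \emph{model $k$}, the first $k$ coordinates are linked: $\tilde u_j=u_j$ for $j\le k$. The other $\tilde u_j$ are fresh standard Gaussians. The channel input is $\bm w=\bm V\tu$, which is standard Gaussian in every model. The data are $\bm U,\bm V,\bm y,\bm u_\cR,\tu_\cR$ and
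\[
\bm\rho=\sqrt\gamma\,\bm u_{\cB_k}+\bm\zeta,\qquad\trho=\sqrt s\,\tu_{\cB_k}+\tilde{\bm\zeta}.
\]
All estimates below are uniform in $k$ and in $(s,\gamma)\in[0,S+2]\times[0,L+2]$. Define
\[
G_k(s,\gamma)=\frac1NI(\bm u,\tu;\bm y,\bm\rho,\trho\,|\,\bm U,\bm V,\bm u_\cR,\tu_\cR)-\frac{n_k}{2N}\log(1+s+\gamma).
\]

The model has two independent symmetries. We may rotate $\bm u_{\cB_k}$ together with $\bm\rho$ and the corresponding rows of $\bm U$. We may also rotate $\tu_{\cB_k}$ together with $\trho$ and the corresponding columns of $\bm V$.

Let $m_k$ and $\tilde m_k$ be the MMSEs of $u_j$ and $\tilde u_j$, for $j\in\cB_k$, given the data. Both are nonincreasing in $s$ and in $\gamma$. By Lemma \ref{lem:smooth}(b),
\begin{equation}\label{range}
\frac1{1+\gamma+S}\le m_k\le\frac1{1+\gamma},\qquad
\frac1{1+s+L}\le\tilde m_k\le\frac1{1+s}.
\end{equation}
Put $\mu=(1+s+\gamma)^{-1}$, $p_k=m_k-\mu$ and $\tilde p_k=\tilde m_k-\mu$. By \eqref{immse},
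\begin{equation}\label{grad}
\partial_\gamma G_k=\frac{n_k}{2N}\,p_k,\qquad\partial_sG_k=\frac{n_k}{2N}\,\tilde p_k .
\end{equation}

\begin{lemma}\label{lem:ends}
$G_0(s,\gamma)=\cF(\frac1{1+s},\gamma)+o(1)$, and $|G_{k_1}(s,\gamma)-\mathcal I|\le C\sqrt\eta+o(1)$ with $C$ independent of $\eta$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:smooth}(a), smooth observations carry $\mathcal O(K)$ information about the coordinates in $\cR$. By the chain rule, it therefore makes a difference of only $\mathcal O(K)$ whether these coordinates are revealed, hidden, or observed in Gaussian noise.

For $k=0$, treat them like the coordinates in $\cB_0$. The two sides are independent. They contribute $NI_\ii(\gamma)$ and $\frac N2\log(1+s)+NI_\oo(\frac1{1+s})$, which proves the first claim.

For $k=k_1$, dropping $\bm\rho$, $\trho$ and the logarithm changes $NG_k$ by $\mathcal O(\eta N)$. What remains is $h(\bm y|\bm U,\bm V,\bm u_\cR,\tu_\cR)-h(\bm y|\bm w)$. Now replace the input $\bm V\tu$ by $\bm{Vu}$. The second entropy is unchanged, and the first changes by $\mathcal O(\sqrt\eta N)$ by Lemma \ref{lem:ent}. Finally, hide $\cR$ and note that $\bm{VU}$ is Haar.
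\end{proof}

\subsection{Concentration}
For $\nu\in(0,1]$, define the drop in MMSE
\[
\Omega_k(s,\gamma;\nu)=(m_k+\tilde m_k)(s,\gamma)-(m_k+\tilde m_k)(s+\nu,\gamma+\nu)\ge0 .
\]

\begin{lemma}\label{lem:conc}
Let $\bm e$ and $\bm\Sigma$ be the error and the posterior covariance of $\bm u_{\cB_k}$ in model $k$. For each fixed $\nu$,
\[
\frac{\E\|\bm\Sigma\|}{n_k}\le\Omega_k+o(1),\qquad
\E\Big|\frac{\|\bm e\|^2}{n_k}-m_k\Big|\le4\sqrt{\Omega_k}+o(1).
\]
The same bounds hold for $\tu_{\cB_k}$ and $\tilde m_k$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:shell}, with $\Delta\le n_k\Omega_k$. It remains to prove that $\E|\imath-\E\imath|=o(N)$.

Let $\Theta=(\bm U,\bm V,\tu_\cR)$. Let $\bm o=(\bm y,\bm\rho,\trho,\bm u_\cR/\sqrt\tau)$, with or without the extra observation $\bm\rho'$. Then $\bm o=\mathsf f(\bm\omega;\Theta)+\bm\xi''$, where the hidden vector $\bm\omega=(\bm x_0,\bm\xi'_{\cR^c},\tu_{\cB_k},\bm n')$ is independent of $\Theta$. The map $\mathsf f$ is $C$-Lipschitz in $(\bm\omega,\tu_\cR)$. It is $C(\|\bm\omega\|+\|\tu_\cR\|)$-Lipschitz in $(\bm U,\bm V)$ for the Frobenius norm. With $\bar{\bm\omega}$ an independent copy of $\bm\omega$, put
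\[
d(\bar{\bm\omega})=\|\bm o-\mathsf f(\bar{\bm\omega};\Theta)\|,\qquad
Z=\big(-2\log\E_{\bar{\bm\omega}}\,e^{-d(\bar{\bm\omega})^2/2}\big)^{1/2}.
\]
Then $2\imath$ is the difference of the two versions of $Z^2$, minus $\|\bm\zeta'\|^2$. Jensen's inequality gives $\E Z^2\le\E d^2=\mathcal O(N)$. So it suffices to show that $\Var Z=o(N)$.

Let $\E_{\rm post}$ average $\bar{\bm\omega}$ over the posterior. The quantity $Z^2-\E_{\rm post}d^2$ is twice the relative entropy of the posterior from the prior, so it is nonnegative. Under any variation of $d$,
\[
|Z\dot Z|=|\E_{\rm post}\,d\dot d|\le Z\,(\E_{\rm post}\dot d^{\,2})^{1/2}.
\]
Hence $Z$ is $C$-Lipschitz in $(\bm\omega,\tu_\cR,\bm\xi'')$. A posterior sample has the same marginal law as $\bm\omega$, so also $\E\|\nabla_{\bm U,\bm V}Z\|^2=\mathcal O(N)$.

We use the Gaussian Poincar\'e inequality and the inequality $\Var F\le\frac CN\E\|\nabla F\|^2$ on $SO(N)$ \cite{Meckes}. Together they give $\E\Var\{Z|\bm x_0,\det\bm U,\det\bm V\}=\mathcal O(1)$. The conditional mean does not depend on the determinants. Indeed, reversing the sign of one coordinate in $\cR$, on either side, flips one determinant and leaves $Z$ unchanged.

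Call this conditional mean $\varphi(\bm x_0)$. The function $\varphi$ is $C$-Lipschitz on $\mathbb R^N$. It is invariant under each orthogonal $\bm O$ that preserves $P_{\bm x}$, by the substitution $\bm U\mapsto\bm{UO}$. Definition \ref{def:source} and $\E\|\bm x_0-\bm x\|^2=o(N)$ now give $\Var\varphi(\bm x_0)=o(N)$.
\end{proof}

\subsection{The Effect of One Link}
Linking two coordinates changes their joint prior to a singular one. The next lemma lets us compute information under the new prior from the posterior under the old one. Probability measures carry the weak topology.

\begin{lemma}\label{lem:transfer}
Let $\cD_N\sim P^N_{\bm\alpha}$, $\bm\alpha\in\mathbb R^2$, be $C$-smooth families. Let $\Pi_N$ be the posterior under the prior $\cN(\bm0,\bm I_2)$. Suppose that every subsequential limit in law of $\Pi_N$ is almost surely Gaussian with a fixed covariance $(\bm I+\bm\Lambda)^{-1}$, where $\bm\Lambda\succeq\bm0$. Then, under every prior with a finite second moment,
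\[
I(\bm\alpha;\cD_N)\to I(\bm\alpha;\bm\Lambda^{1/2}\bm\alpha+\bm\xi).
\]
\end{lemma}
\begin{proof}
Since $\E\Pi_N=\cN(\bm0,\bm I_2)$, the sequence is tight and every limit has the same average. This forces the random mean of the limit to be centered Gaussian with covariance $\bm I-(\bm I+\bm\Lambda)^{-1}$. So $\Pi_N$ converges in law to the posterior given $\bm\Lambda^{1/2}\bm\alpha+\bm\xi$.

Now take the given prior. Let $[\bm\alpha]$ be a finite-valued quantization with small mean square error. By Lemma \ref{lem:smooth}(a), $I(\bm\alpha;\cD_N|[\bm\alpha])$ is small, uniformly in $N$. It remains to treat $I([\bm\alpha];\cD_N)$.

Let $c_l$ be the probability of the $l$th cell. Approximate the conditional law of $\bm\alpha$ in that cell, in Wasserstein distance, by a law $\varphi_l\,d\cN(\bm0,\bm I_2)$ with $\varphi_l$ continuous and compactly supported. By Pinsker's inequality, the joint law of the label and the data changes arbitrarily little in total variation, uniformly in $N$. The label is finite, so their mutual information also changes arbitrarily little. After this replacement it equals
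\[
\E\sum_lc_l\,\Pi_N(\varphi_l)\log\frac{\Pi_N(\varphi_l)}{\sum_{l'}c_{l'}\Pi_N(\varphi_{l'})},
\]
with the expectation taken under the Gaussian prior. The integrand is a bounded continuous function of $\Pi_N$, so the expectation converges. The same approximations apply to the limiting Gaussian observation.
\end{proof}

\begin{lemma}\label{lem:link}
Let $k<k_1$.

(a) $|G_{k+1}-G_k|\le C/N$.

(b) For every $\varepsilon>0$ there is $\delta>0$ with the following property. For every fixed $\nu\in(0,1]$ and all large $N$, at every $(k,s,\gamma)$ with $\Omega_k(s,\gamma;\nu)\le\delta$,
\begin{equation}\label{HJ}
\Big|N(G_{k+1}-G_k)-\frac12\log\Big(1-\frac{p_k\tilde p_k}{\mu^2}\Big)\Big|\le\varepsilon .
\end{equation}
\end{lemma}
\begin{proof}
Let $j=k+1$ and $(a,b)=(u_j,\tilde u_j)$. Let $\cD$ consist of all the data except $\rho_j$ and $\tilde\rho_j$. The law of $\cD$ given $(a,b)$ is the same in models $k$ and $k+1$, and it is $\max\{S,L\}$-smooth. In model $k$, $a$ and $b$ are independent standard Gaussians. In model $k+1$, they are equal. The chain rule gives
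\begin{equation}\label{inc}
\begin{aligned}
N(G_{k+1}-G_k)={}&I_{k+1}(a;\cD)-I_k(a,b;\cD,\rho_j,\tilde\rho_j)-\tfrac12\log\mu\\
&+\E_{k+1}\Xi(a,b)-\E_k\Xi(a,b).
\end{aligned}
\end{equation}
The subscripts indicate the model. Here $\Xi(a,b)$ is the conditional entropy of $(\bm y,\bm\rho_{\cB_{k+1}},\trho_{\cB_{k+1}})$ given $\bm U,\bm V,\bm u_\cR,\tu_\cR$, at the specified values of $(a,b)$. The terms $I(a;\bm U|\bm u_\cR)$ and $h(\bm y|\bm w)$ are the same in both models and have cancelled.

\emph{Step 1: the second line of \eqref{inc} is $o(1)$.} This is the purpose of $\cR$. Fix also the values of $\bm u_\cR$ and $\tu_\cR$. We can rotate the coordinates in $\cR\cup\{j\}$ separately on each side. So the entropy depends only on the two squared norms, and
\[
\Xi(a,b)=\E\,\Xi_0(a^2+Y_1,\,b^2+Y_2),
\]
where $Y_1,Y_2$ are independent $\chi^2_K$ variables. By Lemma \ref{lem:ent},
$|\Xi_0(t_1,t_2)-\Xi_0(t_1,t_2')|\le\sqrt{LM}\,|\sqrt{t_2}-\sqrt{t_2'}|$. Hence, uniformly in $t_1$,
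\[
\big|\E\{\Xi_0(t_1,b^2+Y_2)-\Xi_0(t_1,Y_2)\}\big|\le Cb^2\sqrt{N/K}.
\]
The density of $Y_1$ is unimodal with maximum $\mathcal O(K^{-1/2})$. So the total variation distance between $a^2+Y_1$ and $Y_1$ is at most $Ca^2/\sqrt K$. Therefore
\[
|\Xi(a,b)-\Xi(a,0)-\Xi(0,b)+\Xi(0,0)|\le Ca^2b^2\sqrt N/K .
\]
Functions of $a$ alone or of $b$ alone have the same mean in both models. The second line of \eqref{inc} is thus $\mathcal O(N^{-1/4})$. Together with Lemma \ref{lem:smooth}(a), this proves (a).

\emph{Step 2: the posterior in model $k$ is Gaussian.} Suppose that (b) fails for some $\varepsilon$. Then \eqref{HJ} is violated along a sequence with $\Omega_k\to0$, on which $N$ grows so fast relative to $1/\nu$ that the error terms of Lemma \ref{lem:conc} vanish. Pass to a subsequence along which $(s,\gamma,m_k,\tilde m_k)$ converges, and call the limit $(s,\gamma,m,\tilde m)$.

Draw two conditionally independent copies $(\bm e^1,\tilde{\bm e}^1)$ and $(\bm e^2,\tilde{\bm e}^2)$ of the errors on $\cB_k$. By Lemma \ref{lem:conc}, $\|\bm e^l\|^2/n_k\to m$ in probability, and
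\[
\E|(\bm e^1)^{\rm T}\bm e^2|\le\E(\tr\bm\Sigma^2)^{1/2}\le(n_k\E\|\bm\Sigma\|)^{1/2}=o(n_k).
\]
The same holds on the other side, with $\tilde m$. The joint law of the four vectors is invariant under separate rotations of the two sides. Their $j$th entries therefore converge in law to four independent centered Gaussians with variances $m,\tilde m,m,\tilde m$.

As in \cite{DF}, this identifies the first two moments of the posterior average of any bounded continuous function of $(e_j,\tilde e_j)$, and its variance tends to zero. So the centered posterior of $(a,b)$ given $(\cD,\rho_j,\tilde\rho_j)$ converges in probability to $\cN(\bm0,\mathrm{diag}(m,\tilde m))$. Lemma \ref{lem:transfer} gives
\[
I_k(a,b;\cD,\rho_j,\tilde\rho_j)\to-\tfrac12\log(m\tilde m).
\]

\emph{Step 3: linking.} The posterior in Step 2 is obtained from the posterior given $\cD$ by multiplying by the Gaussian likelihood of $(\rho_j,\tilde\rho_j)$ and normalizing. This operation is weakly continuous. Undoing it in the limit shows that every subsequential limit of the posterior given $\cD$ is Gaussian, with precision $\mathrm{diag}(1/m-\gamma,\,1/\tilde m-s)$. Both entries are at least $1$ by \eqref{range}. Lemma \ref{lem:transfer}, with the prior $a=b\sim\cN(0,1)$, gives
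\[
I_{k+1}(a;\cD)\to\tfrac12\log\big(1/m+1/\tilde m-1/\mu\big).
\]
Substitute the two limits in \eqref{inc}. Since
\[
\Big(\frac1m+\frac1{\tilde m}-\frac1\mu\Big)\frac{m\tilde m}\mu=1-\frac{(m-\mu)(\tilde m-\mu)}{\mu^2},
\]
the left side of \eqref{HJ} tends to zero. This is a contradiction.
\end{proof}

\subsection{Lower Bound}
Consider the following path in the $(s,\gamma)$ plane. It runs from $(0,0)$ to $(s_\ii(0),0)$, then along $s=s_\ii(\gamma)$ for $0\le\gamma\le L$, and then to $(S,L)$. By Lemma \ref{lem:pot} and \eqref{sin}, it is continuous and nondecreasing in both coordinates. At each of its points, $\gamma$ maximizes $\cF(\frac1{1+s},\cdot)$ on $[0,L]$. Hence $\cF\ge\cF^\star$ along the path.

Parametrize the path by $c=s+\gamma\in[0,S+L]$, so that both coordinates are $1$-Lipschitz. Fix $\theta>0$. Replace the coordinates by their Bernstein polynomials of a large fixed degree, and mix in a small multiple of the straight path. We obtain a curve $\bm q(c)=(s(c),\gamma(c))$ with the same endpoints, within distance $\theta$ of the path, such that
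\[
c_0\le s',\gamma'\le1,\qquad|s''|,|\gamma''|\le C .
\]
In this subsection, $c_0>0$ and $C$ may depend on $\theta$ but not on $N$. Extend the curve linearly to $c\le S+L+2$. By \eqref{range} and \eqref{grad}, every $G_k$ is nondecreasing along the extension.

Let $W_k=\min_cG_k(\bm q(c))$. Let $c_*\le S+L$ attain $W_{k+1}$. By Lemma \ref{lem:link}(a), $c_*$ minimizes $G_k(\bm q(\cdot))$ to within $2C/N$. By \eqref{grad}, the derivative of this function is $\frac{n_k}{2N}A(c)$, where
\[
A(c)=\gamma'(c)\,p_k(\bm q(c))+s'(c)\,\tilde p_k(\bm q(c)).
\]
We have $A(0)\le0$. For $c\le c'$, let $\Omega(c,c')\ge0$ be the drop of $m_k+\tilde m_k$ from $\bm q(c)$ to $\bm q(c')$. Both MMSEs are nonincreasing along the curve, so
\begin{equation}\label{semi}
A(c')\le A(c)+C(c'-c)-c_0\,\Omega(c,c').
\end{equation}

Fix $\nu\in(0,1]$. If $c_*<\nu$, then \eqref{semi} and $A(0)\le0$ give $A(c_*)\le C\nu$. If $c_*\ge\nu$, near minimality gives $\int_{c_*-\nu}^{c_*}A\le o(1)$, and \eqref{semi} gives $A(c_*)\le C\nu+o(1)$. In both cases, near minimality and \eqref{semi} also give
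\[
-o(1)\le\int_{c_*}^{c_*+2\nu}A\le2\nu A(c_*)+2C\nu^2-c_0\nu\,\Omega(c_*,c_*+\nu).
\]
Consequently
\[
|A(c_*)|+\Omega(c_*,c_*+\nu)\le C\nu+o(1).
\]
The bound on the second term implies $\Omega_k(\bm q(c_*);c_0\nu)\le C\nu+o(1)$. The bound on the first implies $p_k\tilde p_k\le C\nu^2+o(1)$ at $\bm q(c_*)$. Indeed, if the two factors have the same sign, each has modulus at most $|A(c_*)|/c_0$.

Given $\varepsilon>0$, take $\delta$ from Lemma \ref{lem:link}(b), then $\nu$ small, then $N$ large. For every $k<k_1$,
\[
W_{k+1}-W_k\ge(G_{k+1}-G_k)(\bm q(c_*))\ge-2\varepsilon/N .
\]
Sum over $k$ and use Lemma \ref{lem:ends}. Since $\cF$ is $1$-Lipschitz in $(s,\gamma)$, we obtain
\[
\mathcal I\ge\cF^\star-\theta-2\varepsilon-\mathcal O(\sqrt\eta)-o(1).
\]
The parameters $\varepsilon,\theta,\eta$ are arbitrary, so $\liminf(\mathcal I-\cF^\star)\ge0$.

\subsection{Upper Bound}
By Lemma \ref{lem:pot} and \eqref{sin}, there is $s_0\in[0,S]$ with $\max_{\gamma\le L}\cF(\frac1{1+s_0},\gamma)=\cF^\star$. Fix $\theta\in(0,1]$. A bar denotes the average over the square $[s_0,s_0+\theta]\times[\gamma,\gamma+\theta]$. In this subsection, $C$ does not depend on $\theta$ or $\eta$.

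Let $W_k'=\max_{0\le\gamma\le L}\overline{G_k}(\gamma)$, and let $\gamma_*$ attain $W'_{k+1}$. The derivative of $\overline{G_k}$ is an averaged difference quotient of $G_k$. By Lemma \ref{lem:link}(a), it differs from the derivative of $\overline{G_{k+1}}$ by $\mathcal O(1/(N\theta))$. On the square at $\gamma_*$, \eqref{range} and \eqref{grad} give three cases:
\begin{itemize}
\item If $0<\gamma_*<L$, then $\overline{p_k}=o(1)$.
\item If $\gamma_*=0$, then $\overline{p_k}\le o(1)$ and $\tilde p_k\le\theta$.
\item If $\gamma_*=L$, then $\overline{p_k}\ge-o(1)$ and $\tilde p_k\ge0$.
\end{itemize}
Since $|p_k|,|\tilde p_k|\le1$, in every case $\overline{p_k}\cdot\overline{\tilde p_k}\ge-\theta-o(1)$.

By the Harris inequality, two coordinatewise nonincreasing functions are nonnegatively correlated under a product measure. Hence $\overline{m_k\tilde m_k}\ge\overline{m_k}\cdot\overline{\tilde m_k}$. Since $\mu$ varies by $\mathcal O(\theta)$ on the square,
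\[
\overline{p_k\tilde p_k/\mu^2}\ge-C\theta-o(1).
\]

Comparing the square with its translate by $(\nu,\nu)$ gives $\overline{\Omega_k}\le4\nu/\theta$. Take $\delta$ from Lemma \ref{lem:link}(b) with $\varepsilon=\theta$, and take $\nu\le\min\{1,\delta\theta^2/4\}$. Then \eqref{HJ} holds outside a fraction $\theta$ of the square. On the exceptional part we use Lemma \ref{lem:link}(a). With $\log(1-t)\le-t$, we get
\[
N(W'_{k+1}-W'_k)\le N(\overline{G_{k+1}}-\overline{G_k})(\gamma_*)\le C\theta+o(1).
\]
Summing over $k$ and using Lemma \ref{lem:ends} gives $\mathcal I\le\cF^\star+C\theta+C\sqrt\eta+o(1)$. Thus $\limsup(\mathcal I-\cF^\star)\le0$, which completes the proof of Theorem \ref{thm:MI}.

\section{Proof of the MMSE and Coding Results}

\subsection{Proof of Theorem \ref{thm:MMSE}}
Under Assumption \ref{ass:iid}, $v_\ii$ is strictly decreasing. Indeed, if $-m_\ii'=m_\ii^2$ at some $\gamma>0$, the posterior variance is constant. Then the log-Laplace transform of $e^{-\gamma x^2/2}P_X(dx)$ is quadratic, and $P_X$ is Gaussian.

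Observing $\sqrt\lambda\,\bm x+\bm\xi$ is equivalent to appending $\sqrt\lambda\,\bm w+\bm\xi$ to the channel output. The enlarged channel is regular. Its function $I_\oo$ equals $\frac12\log(1+\lambda v)+I_\oo(v')$, where $v'=v/(1+\lambda v)$. Since $1+(\gamma+\lambda)v=(1+\lambda v)(1+\gamma v')$, its potential $\cF_\lambda$ satisfies
\begin{equation}\label{shift}
\cF_\lambda(v,\gamma+\lambda)=\cF(v',\gamma)+I_\ii(\gamma+\lambda)-I_\ii(\gamma),\qquad\gamma\ge0 .
\end{equation}
By Theorem \ref{thm:MI}, its normalized mutual information converges to $i(\lambda)=\inf\sup\cF_\lambda$. We claim that
\begin{equation}\label{slope}
i(\lambda)-i(0)=\tfrac\lambda2\,m_\ii(\gamma_\star)+o(\lambda)\qquad(\lambda\downarrow0).
\end{equation}

Lemma \ref{lem:pot}(c) passes to the limit in $N$. With \eqref{shift}, it gives
\[
i(\lambda)\ge\min_{0\le\gamma\le L}\big\{\cP(\gamma)+\tfrac\lambda2m_\ii(\gamma+\lambda)\big\}.
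\]
As $\lambda\downarrow0$, the minimizers accumulate at minimizers of $\cP$, where $m_\ii\ge m_\ii(\gamma_\star)$. This proves the lower bound in \eqref{slope}.

If $\gamma_\star=0$, the upper bound follows from $i(\lambda)-i(0)\le\lambda/2$. Otherwise $v_\ii(\gamma_\star)<1$, and for small $\lambda$ we can choose $v\le1$ with $v'=v_\ii(\gamma_\star)$. The maximum of $\cF_\lambda(v,\cdot)$ is attained at the point $\gamma_\lambda+\lambda$ where $v_\ii=v$, and $\gamma_\lambda\to\gamma_\star$. By \eqref{shift},
\[
i(\lambda)\le\cF(v_\ii(\gamma_\star),\gamma_\lambda)+\tfrac\lambda2m_\ii(\gamma_\lambda)\le\cP(\gamma_\star)+\tfrac\lambda2m_\ii(\gamma_\lambda).
\]
This proves \eqref{slope}.

By \eqref{immse} and monotonicity in $\lambda$, every limit point of $\mmse_\lambda$ lies between $\frac2\lambda[i(2\lambda)-i(\lambda)]$ and $\frac2\lambda[i(\lambda)-i(0)]$. Both tend to $m_\ii(\gamma_\star)$ as $\lambda\downarrow0$. Finally, $\mmse\ge\mmse_\lambda$.

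\subsection{Proof of Corollary \ref{cor:code}}
Let $\cF_{\rm B}$ be the potential for IID signs, and let $v_R$ be their value of $v_\ii$ at $\gamma_R$. The MMSE of the code is at most that of IID signs, so $I_{\rm B}-I_\ii$ is nonnegative and nondecreasing. It tends to zero at $\gamma_R$, and hence uniformly on $[0,\gamma_R]$. Theorem \ref{thm:MI} now gives, for the code,
\[
\tfrac1NI(\bm x;\bm y|\bm V)\ge\min_v\ \max_{\gamma\le\gamma_R}\cF_{\rm B}(v,\gamma)-o(1).
\]
For $v\ge v_R$, the inner maximum equals the supremum over all $\gamma$, which is at least $C_N-o(1)$. For $v\le v_R$, it is at least $\cF_{\rm B}(v,\gamma_R)$. By Lemma \ref{lem:pot}, this function of $v$ first increases and then decreases. So its minimum on $[0,v_R]$ is at an endpoint, where it equals $R$ or is at least $C_N-o(1)$. The mutual information is therefore at least $\min\{R,C_N\}-o(1)=R-o(1)$.

\section{Proof of Orthogonality and Asymptotic IID Gaussianity}

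\subsection{The Gaussian-Input Model}
Under Assumption \ref{ass:lc}, the negative log-posterior of $\bm w$ given $(\bm y,\bm r)$ has Hessian at least $\bm I/v$. By the Brascamp--Lieb inequality \cite{BL}, its covariance satisfies $\bm\Sigma\preceq v\bm I$ for all $(\bm y,\bm r)$. Let $\bm e=\bm w-\E\{\bm w|\bm y,\bm r\}$. We need four consequences.

(i) The posterior mean is $1$-Lipschitz in $\bm r$, because its Jacobian is $\bm\Sigma/v$.

(ii) By \eqref{immse}, $0\le m_\oo'\le1$ for every $N$. Since $I_\oo'=(v-m_\oo)/(2v^2)$ and $I_\oo$ converges, $m_\oo$ converges uniformly.

(iii) If $\bm a$ is a function of the data, then $\E(\bm e^{\rm T}\bm a)^2\le\E\|\bm a\|^2$.

(iv) $\langle\bm e,\bm e\rangle\to m_\oo(v)$ in probability.

To prove (iv), apply Lemma \ref{lem:shell} with $\cD=(\bm y,\bm r)$. By \eqref{immse}, $\Delta\le\nu N$. Since $\nu$ is arbitrary, it suffices to show $\E|\imath-\E\imath|=o(N)$ for fixed $\nu$. With a Lipschitz channel $\ty$ in place of $\bm y$, this is the computation in Lemma \ref{lem:conc}, now with Gaussian variables only.

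Replacing $\bm y$ by $(\bm y,\ty)$ changes $\imath$ by the information density of $\bm\rho'$ and $\ty$ given $(\bm y,\bm r)$. Its mean is at most $I(\bm w;\ty|\bm y)$, and the negative part of any information density has mean at most $1$. The same applies with $\bm y$ and $\ty$ exchanged. By \eqref{approx}, the values of $\imath$ for $\bm y$ and $\ty$ differ by at most $(\varepsilon+o(1))N$ in $L^1$. This proves (iv).

\subsection{Proof of Theorem \ref{thm:SE}}
We use the conditioning technique of \cite{VAMP,Takeuchi}. Suppose that $\bm V$ has been revealed adaptively on a subspace $E$, and that $\bm a$ is determined by the past. Conditionally, $\bm V$ is a Haar isometry from $E^\perp$ to $(\bm VE)^\perp$. With $\bm P$ denoting orthogonal projection, we may therefore write
\begin{equation}\label{haar}
\bm{Va}=\bm V\bm P_E\bm a+\|\bm P_{E^\perp}\bm a\|\,\frac{\bm P_{(\bm VE)^\perp}\bm\zeta}{\|\bm P_{(\bm VE)^\perp}\bm\zeta\|},
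\end{equation}
and similarly for $\bm V^{\rm T}$. If $\dim E$ is bounded and $\|\bm P_{E^\perp}\bm a\|^2/N\to\sigma^2$, the last term is $\simeq\sigma\bm\zeta$.

We reveal $\bm V$ on $\bm f_1,\bm g_1,\bm f_2,\bm g_2,\dots$ in this order. This is legitimate because $\bm{Vg}_t$ is a function of $(\bm y,\bm{Vf}_1,\bm{Vf}_t)$, and $\bm f_{t+1}$ is a function of $(\bm x,\bm g_t)$. The sequences $v_t$ and $\gamma_t$, $1\le t\le T$, are positive and strictly monotone. So the limiting Gram matrix in \eqref{gram} is nonsingular, and the coefficients of the projections converge.

First, $\bm f_1=\bm x$ and $\bm w=\|\bm x\|\bm\zeta_0/\|\bm\zeta_0\|$. Since $\E X^4<\infty$, we have $\E\|\bm w-\bm\zeta_0\|^2=\mathcal O(1)$. Let $\mathbb P$ be the true law, and let $\mathbb P'$ be the law under which $\bm y$ is generated from $\bm\zeta_0$ instead of $\bm w$. By smoothness, $D(\mathbb P\|\mathbb P')=\mathcal O(1)$. Every event $\mathcal E$ satisfies
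\[
\mathbb P(\mathcal E)\log\frac1{\mathbb P'(\mathcal E)}\le D(\mathbb P\|\mathbb P')+\log2 .
\]
It is therefore enough to prove convergence in probability under $\mathbb P'$.

We prove \eqref{gram} by induction, together with
\[
\bm{Vf}_t\simeq\bm W(v_t),\qquad\bm g_t\simeq\bm B(\gamma_t).
\]
Here $\bm W$ and $\bm B$ are Brownian motions built from the fresh vectors in \eqref{haar}, with $\bm W(1)=\bm\zeta_0$. The process $\bm B$ is independent of $\bm x$, and $\bm y$ depends on $\bm W$ only through $\bm W(1)$. The claims hold for $\bm f_1$.

\emph{From $\bm f_t$ to $\bm g_t$.} We have $\bm{Vr}_t\simeq\bm W(1)-\bm W(v_t)$. This vector, $\bm W(1)$ and $\bm y$ form the Gaussian-input model with parameter $v_t$. Let $\bm e$ be its error. The earlier vectors $\bm W(1)-\bm W(v_{t'})$ do not change the posterior, so they count as data in (iii). By (i) and \eqref{outer},
\[
\bm{Vg}_t\simeq\bm{Vf}_t/v_t-\bm e/m_\oo(v_t).
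\]
Let $t'\le t$. Up to $\simeq$ and to functions of the data, $\bm{Vf}_{t'}$ equals $\bm W(1)$, and $\bm{Vg}_{t'}$ equals $-\gamma_{t'}\bm W(1)$. By (iii) and (iv),
\[
\langle\bm e,\bm{Vf}_{t'}\rangle\to m_\oo(v_t),\qquad\langle\bm e,\bm{Vg}_{t'}\rangle\to-\gamma_{t'}m_\oo(v_t).
\]
Hence $\langle\bm g_t,\bm f_{t'}\rangle\to0$, and then $\langle\bm g_t,\bm g_{t'}\rangle\to\gamma_{t'}$. With $\bm g_0=\bm0$, \eqref{haar} gives $\bm g_t\simeq\bm g_{t-1}+\sqrt{\gamma_t-\gamma_{t-1}}\,\bm\zeta$. This defines $\bm B(\gamma_t)$.

\emph{From $\bm g_t$ to $\bm f_{t+1}$.} Let $\bm e'=\bm x-\hat\phi(\bm q_t;\gamma_t)$. By \eqref{outer},
\[
\bm f_{t+1}=v_{t+1}\big(\bm g_t+\bm e'/m_\ii(\gamma_t)\big).
\]
In each coordinate, $\gamma_tX+B(\gamma_t)$ is sufficient for $X$ among the observations up to time $\gamma_t$. The Lipschitz property of $\hat\phi$ and the law of large numbers give
\[
\langle\bm e',\bm g_{t'}\rangle\to-\gamma_{t'}m_\ii(\gamma_t)\quad(t'\le t),\qquad
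\langle\bm e',\bm f_{t'}\rangle\to m_\ii(\gamma_t)\quad(t'\le t+1).
\]
Hence $\langle\bm f_{t+1},\bm g_{t'}\rangle\to0$, and then $\langle\bm f_{t+1},\bm f_{t'}\rangle\to v_{t+1}$. By \eqref{haar},
\[
\bm{Vf}_{t+1}\simeq\frac{v_{t+1}}{v_t}\bm W(v_t)+\sqrt{v_{t+1}\Big(1-\frac{v_{t+1}}{v_t}\Big)}\,\bm\zeta .
\]
This is the Brownian bridge formula for $\bm W(v_{t+1})$, and the induction is complete.

\section{Proof of Convergence and Bayes Optimality}

\subsection{Convergence}
By Theorem \ref{thm:SE}, the exact iteration satisfies $\frac1N\|\hat\phi(\bm q_T;\gamma_T)-\bm x\|^2\to m_\ii(\gamma_T)$ in probability. Fix $T$ with $m_\ii(\gamma_T)\le m_\ii(\gamma_{\rm alg})+\varepsilon/2$.

We use \cite[Theorem 1]{DK}. Let $\pi\propto e^{-F}$ on $\mathbb R^N$, with $a\bm I\preceq\nabla^2F\preceq b\bm I$. Let $\pi_l$ be the law after $l$ steps of $\bm a\mapsto\bm a-\kappa\nabla F(\bm a)+\sqrt{2\kappa}\,\bm\xi$, where $\kappa\le2/(a+b)$. Then the quadratic Wasserstein distance satisfies
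\[
W_2(\pi_l,\pi)\le(1-a\kappa)^lW_2(\pi_0,\pi)+1.65\,(b/a)\sqrt{\kappa N}.
\]
For \eqref{chain} and \eqref{target}, take $a=1/v_t$, $b=1/v_t+L$ and $\kappa=\theta v_t$, with $\theta\le2/(2+L)$. The target has total variance at most $N$. So the bias of one chain is at most $W_2(\pi_P,\pi)$, and the square root of its total variance is at most $W_2(\pi_P,\pi)+\sqrt N$. Conditionally on the input to the chains, with $\hat\psi=\hat\psi(\bm r_t;v_t)$,
\begin{equation}\label{sampling}
\big(\E\|\hat{\bm x}_t-\hat\psi\|^2\big)^{1/2}\le2(1-\theta)^P\big(\|\hat\psi-\bm r_t\|+\sqrt N\big)+3.3(1+L)\sqrt{\theta N}+\sqrt{N/J}.
\end{equation}

The maps $\hat\psi$ and $\hat\phi$ have Lipschitz constants independent of $N$. By Theorem \ref{thm:SE}, all exact iterates have norm $\mathcal O(\sqrt N)$ with probability tending to one. Fix $\varepsilon'>0$. Take $\theta$ small, and then $P$ and $J$ large. Induction over the $T$ iterations, using \eqref{sampling} and Markov's inequality, shows that the sampled and exact estimates are within $\varepsilon'\sqrt N$ with probability at least $1-\varepsilon'-o(1)$.

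The final projection does not increase the error when $\|\bm x\|\le2\sqrt N$. It also bounds the normalized squared error by the uniformly integrable variable $8+2\|\bm x\|^2/N$. Taking $\varepsilon'$ small proves the first claim of Theorem \ref{thm:BO}.

\subsection{Bayes Optimality}
The first claim gives $\limsup\mmse\le m_\ii(\gamma_{\rm alg})$. Theorem \ref{thm:MMSE} gives $\liminf\mmse\ge m_\ii(\gamma_\star)$. These bounds agree if $\gamma_{\rm alg}=\gamma_\star$.

It remains to show that $\gamma_\star$ is a fixed point of \eqref{SE}. By (ii), Lemma \ref{lem:pot}(b) holds for the limiting functions. For $\gamma>0$ we have $v_\ii'(\gamma)<0$ and $\cP'(\gamma)=v_\ii'(\gamma)\,\partial_v\cF(v_\ii(\gamma),\gamma)$. So $\cP'$ has the sign of the continuous function $\gamma-\gamma_\oo(v_\ii(\gamma))$. This function is nonpositive at $0$ and nonnegative at $L$, so it vanishes at every minimizer of $\cP$ on $[0,L]$. A unique fixed point therefore forces $\gamma_\star=\gamma_{\rm alg}$, which completes the proof of Theorem \ref{thm:BO}.

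\end{document}
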